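# Occam's Razor from Vague Priors: Self-Pruning and the Critical Width of Bayesian ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A neural network is usually given far more neurons than its target requires. Does Bayesian inference discard the surplus without being told to? We answer this question for two-layer ReLU networks whose parameters are independent Gaussians with one large variance $\kappa$. For $n$ noisy observations with inputs on a sphere, there is a critical width of order $n\log\kappa$. Below it, the ordinary posterior makes the surplus neurons dead or linear on the data, and competes with every narrower network. If the target is itself a fixed network, the posterior keeps exactly as many nonlinear neurons as the target has. Above the critical width, a constant fraction of the neurons stay nonlinear and the posterior is inconsistent. For inputs in a ball, the pruning results hold up to a width smaller by $\log^2 n$, and give adaptive, nearly minimax rates. The prior mass near the target is exponentially small in the width. Our proofs isolate this small factor and cancel it from the posterior.

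## 1 Introduction

Bayesian inference is often credited with an automatic Occam's razor: a model pays for each parameter that the data force it to tune (MacKay, 1992). The razor is normally used to compare separate models, but it can also act inside a single oversized one. A mixture with too many components, under a suitable prior, empties those it does not need (Rousseau and Mengersen, 2011). Does an oversized neural network with a Gaussian prior do the same, and how oversized can it be?

Consider a network of width $N$, fitted to $n$ observations of a target that needs only $s\ll N$ neurons. One hopes for a squared error of about $s/n$. Existing guarantees achieve this by choosing $N$ close to $s$, by putting a prior on $N$, or by replacing the Gaussian with a sparse or heavy-tailed law. For an oversized network with an unstructured prior, the known bounds either hold $N$ fixed as $n\to\infty$ or grow at least linearly in $N$ (Section 6).

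The difficulty is that these bounds start from the prior mass of a neighborhood of the target. Silencing a surplus neuron has constant prior probability, so silencing all of them costs $e^{-cN}$. The resulting error bound is of order $N/n$, which says nothing once $N\ge n$.

We show that under a vague prior this cost cancels. We divide parameter space into strata according to the rank of the neurons' activation patterns. Each unit of rank makes more hidden weights available, but also forces the network to tune one more parameter. The first effect is worth a factor $e^{O(N/n)}$, and the second costs a power of $\kappa$. Their competition determines the posterior.

We prove the following:

- an oracle inequality for the untempered posterior, for arbitrary inputs, which bounds both the error and the number of nonlinear neurons (Theorem 1);
- adaptation to unknown smoothness and to an unknown low-dimensional subspace (Corollary 1);
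- exact recovery of the width of a teacher network (Theorem 2);
- a matching failure result, which locates the critical width on the sphere up to a constant factor (Theorem 3 and Corollary 2).

We know of no earlier proof that an i.i.d. Gaussian prior selects the width of a network.

## 2 Theoretical framework

**Model.** Fix the dimension $d$, and let $x_1,\dots,x_n$ lie in the closed unit ball of $\mathbb R^d$, with $n\ge2$. Write $\bar x=(x,1)$. Let $X$ be the matrix with rows $\bar x_i$ and columns $X_1,\dots,X_{d+1}$, so that $X_{d+1}=\mathbf 1$. We identify a function with its vector of values at the inputs, and $\|\cdot\|$ is the Euclidean norm. The observations are $y=f_0+\xi$ with $\xi\sim\mathcal N(0,I_n)$.

The network has $N$ hidden neurons with activation $\sigma(t)=\max(t,0)$. Its input weights, hidden biases and output weights are i.i.d. $\mathcal N(0,\kappa)$. By homogeneity,
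$$
f(x)=\kappa\sum_{j=1}^N a_j\,\sigma(u_j\cdot\bar x),\qquad a_j\sim\mathcal N(0,1),\quad u_j\sim\mu:=\mathcal N(0,I_{d+1}).
$$
We write $\Pi$ for this prior. The posterior is
$$
d\Pi_y=\frac{\Lambda\,d\Pi}{Z},\qquad \Lambda=\exp\Big(\langle\xi,f-f_0\rangle-\tfrac12\|f-f_0\|^2\Big),\qquad Z=\mathbb E_\Pi\Lambda .
$$
Unless stated otherwise, constants $c,C>0$ depend only on $d$ and on the input distribution, and may change between lines.

**Strata.** The *pattern* of a neuron is $\chi(u)=\mathbf 1\{Xu>0\}\in\{0,1\}^n$. Its activation vector is $\sigma(Xu)=\chi(u)\odot Xu$, where $\odot$ is the entrywise product. Any $k\ge1$ inputs carry at most $2\sum_{i\le d}\binom{k-1}{i}\le 2k^d$ patterns (Cover, 1965).

A neuron is *dead* if its pattern is $0$, *linear* if its pattern is $\mathbf 1$, and *kinked* otherwise. Dead and linear neurons are called *flat*. Let $S$ be the number of kinked neurons. The strata are the level sets of
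$$
\rho=\dim\operatorname{span}\{\mathbf 1,\chi(u_1),\dots,\chi(u_N)\}-1 .
$$

Let $p$ be the prior probability that a neuron is flat. Dead and linear neurons each have probability $p/2$. A neuron $u=(w,b)$ with $|b|>\|w\|$ is flat, so $p\ge c$.

If two inputs are at distance at least one, then $p\le 5/6$. Indeed, the angle $\varphi$ between $\bar x_i$ and $\bar x_{i'}$ has $\sin\varphi\ge\|x_i-x_{i'}\|/2$, and a neuron separates the two with probability $\varphi/\pi$. The prior itself is therefore not sparse.

**Input geometry.** The inputs enter our bounds through one further number,
$$
\omega=\max_{V}\frac{\mu\{u\text{ is kinked and }\chi(u)\in V\}}{\dim V-1},
$$
where $V$ ranges over subspaces of $\mathbb R^n$ that contain $\mathbf 1$ and have dimension at least two. Call a distribution on the unit ball or unit sphere *regular* if its density with respect to the uniform measure is bounded above and away from zero.

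**Proposition 1.** *Let the inputs be i.i.d. from a regular distribution $P$.*

*(a) On the sphere with $d\ge2$, $\Pr(\omega>A/n)\le CA^{-d}$ for every $A>0$.*

*(b) On the ball, $\omega\le C\log^2(n)/n$ with probability at least $1-1/n$.*

*Proof.* See Appendix A.3. ∎

**Mass of a stratum.** Our results rest on three estimates, proved in Appendices A.1 and A.2. The first bounds the mass of a stratum near any given function.

**Lemma 1.** *Let $\psi:\{0,1\}^n\to[0,2]$ and $0\le r\le\min(N,n-1)$. Let $m_r$ be the maximum of $\mathbb E_\mu[\psi(\chi)\mathbf 1\{\chi\in V\}]$ over subspaces $V\ni\mathbf 1$ of dimension $r+1$. For every $v\in\mathbb R^n$,*
$$
\mathbb E_\Pi\Big[\mathbf 1\{\rho=r\}\,e^{-\|f-v\|^2/8}\prod_{j}\psi(\chi(u_j))\Big]\le\Big(\frac{12Nn^d}{\sqrt\kappa}\Big)^{r}m_r^{\,N-r}.
$$

The second bounds the normalizing constant.

**Lemma 2.** *Let $g=\sum_{j\le s}\alpha_j\sigma(\nu_j\cdot\bar x)$, where $1\le s\le N$, the $\nu_j$ are unit vectors, $|\alpha_j|\le M$ and $1\le M\le\kappa$. With probability at least $1-1/n$ over the noise,*
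$$
Z\ge p^N\,\kappa^{-(s+d+1)}\,(nNM)^{-Cs}\,e^{-2\|g-f_0\|^2}.
$$

The third limits how much noise a stratum can fit.

**Lemma 3.** *With probability at least $1-1/n$ over the noise, $\Lambda\le n^{C(\rho+1)}e^{-\|f-f_0\|^2/4}$ for all parameter values.*

For $\psi=1$ we have $m_r\le p+\omega r$. Lemmas 1 and 2 thus contain the same exponentially small factor $p^N$.

## 3 Pruning below the critical width

Let $\mathcal G_s$ be the set of networks $\sum_{j\le s}\alpha_j\sigma(\nu_j\cdot\bar x)$ with unit vectors $\nu_j$ and $|\alpha_j|\le\kappa$. The best tradeoff between fit and width is
$$
H=\min_{1\le s\le N}\ \min_{g\in\mathcal G_s}\ \big\{\|g-f_0\|^2+s\log\kappa\big\}.
$$

**Theorem 1.** *There are constants $C_0,C$, depending only on $d$, such that the following holds for all inputs and all $f_0$. Suppose*
$$
\log\kappa\ \ge\ C_0\big(\log(nN)+N\omega\big). \tag{1}
$$
*Then, with probability at least $1-2/n$ over the noise,*
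$$
\mathbb E_{\Pi_y}\Big[2^S\,\kappa^{\rho/8}\,e^{\|f-f_0\|^2/8}\Big]\le e^{CH}.
$$
*In particular, $\mathbb E_{\Pi_y}\big[\|f-f_0\|^2+S+\rho\log\kappa\big]\le CH$.*

*Proof.* Take $\psi=2$ on kinked patterns and $\psi=1$ on flat ones. Then $m_r\le p+2\omega r$, so $m_r^{N-r}\le p^{N-r}e^{2N\omega r/p}$. On the event of Lemma 3, Lemma 1 gives
$$
\mathbb E_\Pi\Big[2^S\kappa^{\rho/8}e^{\|f-f_0\|^2/8}\Lambda\Big]
\le n^Cp^N\sum_{r\ge0}\Big(\frac{12Nn^{C+d}\,e^{2N\omega/p}}{p\,\kappa^{3/8}}\Big)^r .
$$
Since $p\ge c$, condition (1) makes the ratio of this series at most $1/2$ when $C_0$ is large. The right side is then at most $2n^Cp^N$.

Apply Lemma 2 with $M=\kappa$ to a network attaining $H$. As $nN\le\kappa$, it gives $Z\ge p^Ne^{-CH}$. Dividing, and using $H\ge\log\kappa\ge\log n$, proves the first claim. The second follows from Jensen's inequality. ∎

On the sphere, condition (1) holds with high probability for $N=n$ and $\kappa=n^C$. A target in $\mathcal G_s$ is then learned with mean squared error $O(s\log n/n)$, using $O(s\log n)$ kinked neurons.

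**Why prior mass is not enough.** Under (1), the same series shows that $\mathbb E_\Pi e^{-\|f-f_0\|^2/8}\le2p^N$. Hence
$$
\Pi\big(\|f-f_0\|^2\le n\varepsilon^2\big)\le 2p^Ne^{n\varepsilon^2/8}.
$$
The usual requirement that this mass exceed $e^{-n\varepsilon^2}$ forces $\varepsilon^2\gtrsim N/n$ when $p\le5/6$ and $N$ is large. No sharper estimate of the prior mass could therefore give Theorem 1 by that route.

**Prediction at new inputs.** Given a posterior draw $f$, delete its dead neurons and replace $\sigma$ by the identity in its linear neurons. This does not change $f$ on the convex hull of the inputs. Let $\tilde f$ be the result, clipped to $[-1,1]$.

**Corollary 1.** *Let the inputs be i.i.d. from $P$, and let $|f_0|\le1$. Outside an event of probability $3/n$, condition (1) implies*
$$
\mathbb E_{\Pi_y}\|\tilde f-f_0\|_{L^2(P)}^2\le C\log^2(nN)\,\frac Hn .
$$
*Suppose also that $f_0(x)=h(Ux)$, where $U$ has $k\le d$ orthonormal rows and $h$ lies in the unit $\beta$-Hölder ball, with $0<\beta<(k+3)/2$. If $N\ge n/\log n$ and $\log\kappa\le n$, then*
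$$
\frac Hn\le C_\beta\Big(\frac{\log\kappa}{n}\Big)^{2\beta/(2\beta+k)} .
$$

*Proof.* See Appendix A.4. ∎

For regular inputs on the ball, take $N=\lceil n/\log n\rceil$ and $\kappa=n^C$, or $N=n$ and $\log\kappa=C\log^2n$. Either choice attains the minimax rate $n^{-2\beta/(2\beta+k)}$ up to logarithms, for all such $\beta$, $k$ and $U$ at once.

## 4 Teacher networks

When the target is a fixed network, the count of kinked neurons becomes exact.

**Theorem 2.** *Let the inputs be i.i.d. from a regular distribution $P$ on the ball, or on the sphere with $d\ge3$. Let $f_0=\sum_{j\le s}\alpha_j\sigma(\nu_j\cdot\bar x)$ with $s\ge1$, nonzero $\alpha_j$ and unit $\nu_j$. Assume the hyperplanes $\{\nu_j\cdot\bar x=0\}$ are distinct and meet the open unit ball. There is a constant $C_1$, depending on $f_0$ and $P$, with the following property. For any sequences $N=N_n$ and $\kappa=\kappa_n$, with probability tending to one, the condition*
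$$
C_1\big(\log(nN)+N\omega\big)\le\log\kappa\le\min(n,N)/C_1 \tag{2}
$$
*implies $\Pi_y(S=s)\ge1-3\kappa^{-1/4}$.*

*Proof.* See Appendix A.5. ∎

For example, take $N=n$ and $\kappa=n^{3C_1}$ on the sphere. A prior draw has order $n$ kinked neurons. A posterior draw has exactly $s$, and all its other neurons together compute an affine function of the data.

## 5 Overfitting above the critical width

The cost of tuning saturates, because the data constrain at most $n$ directions. Fitting all the noise costs roughly $\kappa^{-n}$, while keeping the neurons flat costs $p^N$. This suggests that pruning stops at $N\asymp n\log\kappa$, which the next theorem confirms.

**Theorem 3.** *Suppose $\omega\le A/n$, two inputs are at distance at least one, and $\|y\|^2\le n\log\kappa$. There are constants $C=C(d)$ and $c=c(A)>0$ such that, for $n$ large enough in terms of $A$ and $d$, the conditions $\kappa\ge n^C$ and $N\ge Cn\log\kappa$ imply*
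$$
\Pi_y\big(S\ge N/12\ \text{ and }\ \|f-f_0\|^2\ge cn\big)\ge1-2e^{-cn}.
$$

*Proof.* See Appendix A.6. ∎

**Corollary 2 (Critical width).** *Let the inputs be regular on the sphere, with $d\ge2$, and let $f_0$ be bounded. For each $\delta>0$ there are $c,C>0$ such that, for large $n$ and $\kappa\ge n^C$, the following holds with probability at least $1-\delta$.*

- *If $N\le c\,n\log\kappa$, then $\mathbb E_{\Pi_y}[\|f-f_0\|^2+S]\le CH$.*
- *If $N\ge Cn\log\kappa$, then $\|f-f_0\|^2\ge cn$ and $S\ge N/12$ with posterior probability at least $1-2e^{-cn}$.*

*Proof.* By Proposition 1, $\omega\le A/n$ with probability $1-\delta/2$ for some $A=A(\delta)$. In the first case, $\log(nN)+N\omega\le2\log n+\log\log\kappa+cA\log\kappa$, which gives (1). In the second, the remaining hypotheses of Theorem 3 hold with probability tending to one. ∎

For polynomial $\kappa$ and a fixed teacher, multiplying the width by a constant thus takes the mean squared error from $O(\log n/n)$ to at least a constant.

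## 6 Discussion and related work

Kong and Kim (2025) prove nearly minimax contraction for Gaussian weights, with the width matched to the smoothness or given its own prior. Nguyen, Westerhout and Arbel (2026) obtain adaptation for shallow networks using a prior on the width and a fractional posterior. Polson and Ročková (2018) use spike-and-slab weights. The closest results for a fixed oversized architecture are those of Castillo and Egels (2025) and, for shallow networks and smoothness up to two, Agapiou, Castillo and Egels (2026). Both rely on heavy tails. Corollary 1 needs no heavy tails, hyperprior or tempering, and Theorem 2 describes the hidden layer as well as the function.

Nagayasu and Watanabe (2023) observed that a redundant ReLU can be switched off on an open set of parameters. They used this to bound the free energy of a fixed architecture as $n\to\infty$. Buzaglo et al. (2024) bound the sample complexity of random quantized interpolators by a quantity linear in the student's width. Both arguments bound prior mass from below. Shin and Liu (2022) build spike-and-slab priors for linear regression by passing Gaussians through a ReLU, with a shift that sets the sparsity level. Our prior has no such setting.

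Portilheiro, Liebana, Saxe and Orbanz (2026) compare strata of parameter space in the limit of a flat Gaussian prior, after dividing out a common factor. They show that a fixed homogeneous network collapses to the zero function when its dead region has positive mass. We use their method of comparing strata at finite variance and growing width, where the data decide which stratum dominates. Working with ratios of prior masses goes back to Ghosal, Ghosh and van der Vaart (2000). The sum over strata in Theorem 1 parallels the analysis of complexity priors by Castillo and van der Vaart (2012).

Several questions remain. The two constants in Corollary 2 do not match, and on the ball we prove only the pruning side. Our results concern two layers, fixed input dimension, known noise level and a variance at least polynomial in $n$. We do not address the cost of sampling the posterior.

## References

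- S. Agapiou, I. Castillo and P. Egels. Leveraging tails for adaptation. arXiv:2606.20480, 2026.
- P. Bartlett, N. Harvey, C. Liaw and A. Mehrabian. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. *JMLR*, 2019.
- G. Buzaglo, I. Harel, M. S. Nacson, A. Brutzkus, N. Srebro and D. Soudry. How uniform random weights induce non-uniform bias. *ICML*, 2024.
- I. Castillo and P. Egels. Posterior and variational inference for deep neural networks with heavy-tailed weights. *JMLR*, 2025.
- I. Castillo and A. van der Vaart. Needles and straw in a haystack. *Annals of Statistics*, 2012.
- T. Cover. Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. *IEEE Trans. Electronic Computers*, 1965.
- S. Ghosal, J. Ghosh and A. van der Vaart. Convergence rates of posterior distributions. *Annals of Statistics*, 2000.
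- L. Györfi, M. Kohler, A. Krzyżak and H. Walk. *A Distribution-Free Theory of Nonparametric Regression*. Springer, 2002.
- D. Haussler and E. Welzl. ε-nets and simplex range queries. *Discrete & Computational Geometry*, 1987.
- I. Kong and Y. Kim. Posterior concentrations of fully-connected Bayesian neural networks with general priors on the weights. *JMLR*, 2025.
- D. MacKay. Bayesian interpolation. *Neural Computation*, 1992.
- S. Nagayasu and S. Watanabe. Bayesian free energy of deep ReLU neural network in overparametrized cases. arXiv:2303.15739, 2023.
- H. D. Nguyen, J. Westerhout and J. Arbel. Sieve-free ReLU Bayesian priors with near-minimax posterior contraction. arXiv:2610.23308, 2026.
- N. Polson and V. Ročková. Posterior concentration for sparse deep learning. *NeurIPS*, 2018.
- V. Portilheiro, S. Liebana, A. Saxe and P. Orbanz. Renormalized entropy from symmetries: simplicity bias and neural heat death. arXiv:2611.27889, 2026.
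- M. Shin and J. S. Liu. Neuronized priors for Bayesian sparse linear regression. *JASA*, 2022.
- J. Rousseau and K. Mengersen. Asymptotic behaviour of the posterior distribution in overfitted mixture models. *JRSS B*, 2011.
- Y. Yang and D.-X. Zhou. Optimal rates of approximation by shallow ReLU$^k$ neural networks and applications to nonparametric regression. *Constructive Approximation*, 2024.

## A Proofs

We use the standard bounds $\Pr(\|G\|^2\ge2k+3t)\le e^{-t}$ and $\Pr(\|G\|^2\le k/2)\le e^{-k/16}$ for $G\sim\mathcal N(0,I_k)$.

### A.1 Mass of a stratum

The cost of tuning comes from one Gaussian integral.

**Lemma 4.** *Let $J$ be a set of $k$ neurons, and let $f_J$ be their contribution to $f$. Fix patterns $\pi_j$ and indices $l_j\le d+1$ for $j\in J$. Suppose the matrix with columns $\pi_j\odot X_{l_j}$ has a $k\times k$ minor of absolute value at least $\Delta>0$. Then for all $v\in\mathbb R^n$ and $0<\gamma<1$,*
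$$
\mathbb E_\Pi\Big[\mathbf 1\{\chi(u_j)=\pi_j\ \forall j\in J\}\,e^{-\|f_J-v\|^2/8}\Big]\le\Delta^{-\gamma}\Big((2/\kappa)^{\gamma}\,\mathbb E|a_1|^{-\gamma}\Big)^k .
$$

We deduce Lemma 1 first.

*Proof of Lemma 1.* If $\rho=r$, there is a set $J$ of $r$ neurons whose patterns $\pi_j$, together with $\mathbf 1$, form a basis of a space $V$ containing all $N$ patterns. There are at most $(2Nn^d)^r$ choices of $J$ and $(\pi_j)$. Fix one.

The matrix with columns $\pi_j=\pi_j\odot X_{d+1}$ has integer entries and rank $r$. It therefore has an $r\times r$ minor of absolute value at least one. Condition on the neurons outside $J$, and apply Lemma 4 with $\Delta=1$ and $\gamma=1/2$. Since $\mathbb E|a_1|^{-1/2}<2$ and $\psi\le2$, the neurons in $J$ contribute at most $(6/\sqrt\kappa)^r$.

The other neurons are independent and must have patterns in $V$, so they contribute at most $m_r^{N-r}$. Multiplying the three factors proves the lemma. ∎

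*Proof of Lemma 4.* Let $t_j$ be coordinate $l_j$ of $u_j$, and condition on everything except $t=(t_j)_{j\in J}$. On the event in question,
$$
f_J=\kappa\sum_{j\in J}a_jt_j\,(\pi_j\odot X_{l_j})+v',
$$
where $v'$ does not depend on $t$. Keep only the $k$ rows of the given minor. They define an affine map of $t$ with Jacobian at least $D=\kappa^k\Delta\prod_j|a_j|$.

The density of $t$ is at most $(2\pi)^{-k/2}$, and $\int_{\mathbb R^k}e^{-\|z\|^2/8}dz=(8\pi)^{k/2}$. The conditional expectation is therefore at most $\min(1,2^k/D)\le(2^k/D)^\gamma$. Now average over the $a_j$. ∎

### A.2 Normalizing constant and noise

*Proof of Lemma 2.* Put $\epsilon=1/(5nNM)$. For $j\le s$, require $|\kappa a_j-\alpha_j|\le\epsilon$ and $\|u_j-\nu_j\|\le\epsilon$. These values of $a_j$ and $u_j$ have norm at most two, so the requirement has probability at least $(c\epsilon^{d+2}/\kappa)^s$. Each such neuron is within $5M\epsilon$ of its counterpart in $g$ at every input. Their sum is thus within distance one of $g$.

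The other neurons are all flat with probability $p^{N-s}$. Given this, Markov's inequality shows that $\sum_{j>s}\|Xu_j\|^2\le4nN/p$ with probability at least $1/2$. For such hidden weights, their contribution to $f$ is a centered Gaussian vector in the column space of $X$, with total variance at most $T=4\kappa^2nN/p$. It has at most $d+1$ principal coordinates, so its norm is at most one with probability at least $cT^{-(d+1)/2}$. Hence $B=\{\|f-g\|\le2\}$ satisfies
$$
\Pi(B)\ge p^N\kappa^{-(s+d+1)}(nNM)^{-Cs}.
$$

Let $R=\|g-f_0\|+2$, and let $\bar f$ be the mean of $f$ under $\Pi(\cdot\mid B)$. Jensen's inequality gives
$$
\log Z\ge\log\Pi(B)-R^2/2+\langle\xi,\bar f-f_0\rangle .
$$
The last term is a centered Gaussian with variance at most $R^2$. With probability at least $1-1/n$, it is at least $-R\sqrt{2\log n}\ge-R^2/2-\log n$. Finally, $R^2\le2\|g-f_0\|^2+8$. ∎

*Proof of Lemma 3.* Suppose $\rho=r$, and let $\pi_0=\mathbf 1,\pi_1,\dots,\pi_r$ be patterns spanning all the others. Since $\sigma(Xu)=\chi(u)\odot Xu$, the vector $h=f-f_0$ lies in
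$$
W=\operatorname{span}\big(\{f_0\}\cup\{\pi_j\odot X_l:0\le j\le r,\ l\le d+1\}\big).
$$
There are at most $(2n^d)^r$ such spaces, each of dimension at most $(r+1)(d+2)$. A union bound shows that, with probability at least $1-1/n$, the projection $\xi_W$ satisfies $\|\xi_W\|^2\le C(r+1)\log n$ for every $r$ and every such $W$. The claim follows from $\langle\xi,h\rangle\le\|\xi_W\|^2+\|h\|^2/4$. ∎

### A.3 Input geometry

We prove Proposition 1. A neuron $u=(w,b)$ is active on $\{x:z\cdot x>h\}$, where $z=w/\|w\|$ is uniform and $h=-b/\|w\|$ is independent of $z$ with bounded density.

Replacing $u$ by $-u$ replaces $\chi$ by $\mathbf 1-\chi$ almost surely, which preserves membership in any $V\ni\mathbf 1$. At the cost of a factor two, we may therefore restrict to $h\in[0,1)$. Since $\dim V\le2(\dim V-1)$, it suffices to bound the measure of $\{\chi\in V\setminus\{0\}\}$ by the appropriate multiple of $\dim V$.

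**The sphere.** Write $h=\cos t$ with $t\in(0,\pi/2]$. The active set is the cap of radius $t$ around $z$, and $d\mu\le Ct\,dt\,dz$.

For each scale $\theta=2^{-l}\pi/2$ with $l\ge0$, choose a maximal $\theta/2$-separated set of centers in geodesic distance. There are at most $C\theta^{-(d-1)}$ of them. To a center $z_0$ associate the *patch*
$$
U=\{(z,t):\operatorname{dist}(z,z_0)\le\theta/2,\ \ \theta/2<t\le\theta\}.
$$
The patches cover all caps, and $\mu(U)\le C\theta^{d+1}$.

We first show that the symmetric difference of two caps $(z,t),(z',t')\in U$ has $P$-measure at least
$$
c\,\theta^{d-2}\big(\ell+|t-t'|\big),\qquad \ell=\operatorname{dist}(z,z')\le\theta. \tag{3}
$$
Assume $t'\le t$. The difference of the two cap areas gives the term $|t-t'|$. For the other term, consider points $x$ at distance $\tau\in(t-\ell/8,t)$ from $z$, in a direction making an angle of at least $2\pi/3$ with the direction of $z'$. These points lie in the first cap and have measure at least $c\theta^{d-2}\ell$. Since $\tau\ge t/2$ and $\ell\le\pi/2$, the spherical law of cosines gives
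$$
z'\cdot x\le\cos\tau-\tfrac12\sin\tau\sin\ell\le\cos t+\frac{\ell\sin t}{8}-\frac{\ell\sin t}{2\pi}\le\cos t' .
$$
They therefore lie outside the second cap, which proves (3).

Let $Q_U=\sum_\pi\mu(U\cap\{\chi=\pi\})^2$. Two caps have the same pattern exactly when their symmetric difference contains no input. Apply (3) and $(1-q)^n\le e^{-nq}$, and integrate over the $d$ parameters of the second cap. This gives
$$
\mathbb E\,Q_U\le C\mu(U)\,\theta\,(n\theta^{d-2})^{-d}.
$$
Define $Y_U$ by $Y_U^d=\mu(U)^{d-2}Q_U$. Then $\mathbb E\,Y_U^d\le C(\theta^2/n)^d$. Summing over all patches, with $\theta_U$ the scale of $U$,
$$
\mathbb E\sum_U\big(nY_U/\theta_U\big)^d\le C\sum_\theta\theta^{-(d-1)}\theta^d\le C .
$$
With probability at least $1-CA^{-d}$, therefore, $Y_U\le A\theta_U/n$ for every patch.

Now fix any $V$. Let $q_U$ be the measure of the caps in $U$ with pattern in $V\setminus\{0\}$, and let $k_U$ be the dimension of the span of these patterns. A vector in this span is determined by a suitable set of $k_U$ coordinates, so there are at most $2k_U^d$ such patterns. By Cauchy–Schwarz,
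$$
q_U^d\le\mu(U)^{d-2}q_U^2\le 2k_U^dY_U^d,\qquad\text{so}\qquad q_U\le2A\theta_Uk_U/n .
$$

The caps of a patch lie within distance $3\theta/2$ of its center. The patches of one scale can thus be split into $C$ classes, within each of which different patches have disjoint supports. Subspaces of $V$ with disjoint supports are independent, so $\sum_Uk_U\le C\dim V$ at each scale. Summing over scales gives $\sum_Uq_U\le CA\dim V/n$. Rescaling $A$ proves (a).

**The ball.** Slabs have bounded VC dimension. By the ε-net theorem (Haussler and Welzl, 1987), with probability at least $1-1/n$, every slab of $P$-measure at least $C\log n/n$ contains an input.

Fix a dyadic $\delta\in[1/n,1]$ and consider offsets with $1-h\in(\delta/2,\delta]$. The slab between two such offsets $h,h'$ has measure at least $c\delta^{(d-1)/2}|h-h'|$. For fixed $z$, each pattern therefore occupies an interval of these offsets of length at most $C\delta^{-(d-1)/2}\log n/n$.

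The cap $\{z\cdot x>1-\delta\}$ lies within distance $\sqrt{2\delta}$ of $z$, so there are $m\ge c\delta^{-(d-1)/2}$ directions with disjoint caps. Along one direction the distinct nonzero patterns are nested, and hence linearly independent. Patterns from different directions have disjoint supports. In total, at most $\dim V$ of them lie in $V$.

Apply a uniformly random orthogonal map to the $m$ directions. It follows that a uniform direction carries at most $\dim V/m$ such patterns on average. This scale therefore contributes at most $C\dim V\log n/n$. There are $O(\log n)$ scales, and the offsets with $1-h<1/n$ have measure at most $C/n$. This proves (b). ∎

### A.4 Prediction at new inputs

*Proof of Corollary 1.* Since $t=\sigma(t)-\sigma(-t)$, the function $\tilde f$ is a clipped ReLU network with at most $S+2$ neurons. Clipped networks with $m\ge2$ neurons have pseudo-dimension at most $Cm\log m$ (Bartlett et al., 2019).

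For a class of $[-1,1]$-valued functions of pseudo-dimension $D\ge1$, with probability at least $1-\delta$ every member $h$ satisfies
$$
\|h-f_0\|_{L^2(P)}^2\le\frac Cn\Big(\|h-f_0\|^2+D\log n+\log\frac1\delta\Big)
$$
(Györfi et al., 2002, Theorems 9.4 and 11.2). Apply this for $m=2,\dots,N+2$ with $\delta=1/(n(N+1))$. Since $\|\tilde f-f_0\|\le\|f-f_0\|$, the first claim follows from Theorem 1.

For the second claim we use a theorem of Yang and Zhou (2024). If $\beta<(k+3)/2$, then for each $s$ there is a network with $s$ neurons, unit hidden vectors and $\sum_j|\alpha_j|\le s^{(k+3-2\beta)/(2k)}$ that approximates $h$ uniformly on the unit ball of $\mathbb R^k$ to within $C_\beta s^{-\beta/k}$.

For $s\le N$ its coefficients are at most $N^2\le\kappa$, so composing with $U$ gives an element of $\mathcal G_s$. Hence $H\le C_\beta ns^{-2\beta/k}+s\log\kappa$. Take $s=\lceil(n/\log\kappa)^{k/(2\beta+k)}\rceil\le N$. ∎

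### A.5 Teacher networks

Here constants may also depend on $f_0$. The proof of Theorem 2 needs two facts about the inputs. Put $k=s+d+1$.

**Lemma 5 (Minors).** *With probability tending to one, every nonzero $(k+1)\times(k+1)$ minor of a matrix whose columns have the form $\pi\odot X_l$, with $\pi\in\{0,1\}^n$, has absolute value at least $n^{-C}$.*

**Lemma 6 (Identifiability).** *There is $\epsilon_0>0$ such that the following holds with probability tending to one. Let $W$ be spanned by the columns of $X$ and the activation vectors of any $s'\le s$ neurons. If $\operatorname{dist}(f_0,W)^2\le\epsilon_0n$, then $s'=s$ and $W\cap\{0,1\}^n=\{0,\mathbf 1\}$.*

We prove the theorem first and the lemmas afterwards.

*Proof of Theorem 2.* For large $n$ we have $H\le s\log\kappa$. By Theorem 1 and Markov's inequality, there is a constant $r_0$, independent of $C_1$, such that
$$
\rho\le r_0\qquad\text{and}\qquad\|f-f_0\|^2\le r_0\log\kappa
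$$
with posterior probability at least $1-1/\kappa$. By (2), the second bound is at most $\epsilon_0n$ when $C_1$ is large. For any event $B\subseteq\{\rho\le r_0\}$, Lemma 2 with $g=f_0$ and Lemma 3 give
$$
\Pi_y(B)\le(nN)^C\,p^{-N}\kappa^{k}\;\mathbb E_\Pi\big[\mathbf 1_B\,e^{-\|f-f_0\|^2/8}\big]. \tag{4}
$$

*The activation vectors span at most $k$ dimensions.* Otherwise some set $J'$ of $k+1$ neurons has independent activation vectors. Expand a nonzero minor multilinearly in the $u_j$. For some indices $l_j$, the columns $\chi(u_j)\odot X_{l_j}$ then have a nonzero minor, whose absolute value is at least $n^{-C}$ by Lemma 5.

Let $J$ be a set of at most $r_0$ neurons whose patterns, with $\mathbf 1$, span all the patterns. There are at most $(nN)^C$ choices for $J$, $J'$, their patterns and the $l_j$. For each choice, condition on the neurons outside $J'$ and apply Lemma 4 with $\gamma=(k+\frac12)/(k+1)$. This gives a factor $n^C\kappa^{-k-1/2}$.

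The neurons outside $J\cup J'$ have patterns in the prescribed span with probability at most $(p+\omega r_0)^{N-|J\cup J'|}\le Cp^Ne^{CN\omega}$. By (4) and (2), this case has posterior probability at most $(nN)^Ce^{CN\omega}\kappa^{-1/2}\le\kappa^{-1/4}$.

*At least $d+1$ neurons are linear.* Take $\psi(\mathbf 1)=1/2$ and $\psi=1$ elsewhere, so that $m_r\le3p/4+\omega r$. If at most $d$ neurons are linear, then $\prod_j\psi(\chi(u_j))\ge2^{-d}$. By Lemma 1, (4) and (2), this case has posterior probability at most $(nN)^Ce^{CN\omega}\kappa^k(3/4)^N\le1/\kappa$.

*Conclusion.* Outside these events, the linear neurons almost surely span the column space of $X$, which has dimension $d+1$. The span $W$ of all activation vectors is therefore generated by the columns of $X$ and some $s'\le s$ kinked neurons. Since $f\in W$, Lemma 6 gives $s'=s$.

It remains to exclude further kinked neurons. For a fixed subspace $W$ and pattern $\pi$, the set $\{u:\pi\odot Xu\in W\}$ is a linear subspace. It is $\mu$-null unless it is all of $\mathbb R^{d+1}$, in which case $\pi=\pi\odot X_{d+1}\in W$.

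Apply this conditionally on each of the finitely many possible sets of $s$ generating neurons. Almost surely, under the prior and hence the posterior, every other neuron with activation vector in $W$ has its pattern in $W$. By Lemma 6 it is flat. Thus $S=s$. ∎

*Proof of Lemma 5.* Each minor is one of finitely many polynomials, evaluated at $k+1$ distinct inputs. Discard the polynomials that vanish identically on the support of $P^{\otimes(k+1)}$.

A nonzero real-analytic function $Q$ on a connected analytic manifold satisfies the sublevel estimate $\operatorname{vol}\{|Q|\le t\}\le Ct^c$ on compact sets. As $P$ has bounded density, each remaining polynomial has $\Pr(|Q|\le t)\le Ct^c$. Take a union bound over the at most $n^{k+1}$ tuples of inputs. ∎

*Proof of Lemma 6.* Let $\mathcal M$ be the open ball or the sphere. Under the hypotheses of Theorem 2, the intersection of $\mathcal M$ with a teacher hyperplane is not covered by finitely many other hyperplanes.

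For each $i\le s$ we can therefore choose two small open sets $B_i^\pm\subset\mathcal M$ that are separated by the $i$-th teacher hyperplane and by no other, and whose closures miss all teacher hyperplanes. Choose $\delta>0$ so that moving any $\nu_j$ by at most $\delta$ preserves its constant sign on each of these sets. Also require that the vectors $\pm\nu_j,\pm e_{d+1}$ be more than $2\delta$ apart.

Normalize the $s'$ given neurons, and pad them with copies of $e_{d+1}$ to a tuple $(u_1,\dots,u_s)$ of unit vectors. Call a tuple *far* if some $\nu_i$ is at distance at least $\delta$ from every $\pm u_j$.

For a far tuple, pick a point of $\mathcal M$ on the $i$-th teacher hyperplane that lies on no other hyperplane of the teacher or the tuple. On a small neighborhood $B$ of this point, $f_0$ is not affine, while every network built from a nearby tuple is affine. Far tuples form a compact set, so finitely many such $B$ suffice.

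For each of them, $\min_b\int_B(f_0-b\cdot\bar x)^2\,dP>0$, and the empirical least-squares residual converges to this value by the law of large numbers. Let $\epsilon_0$ be half the smallest of these values. With probability tending to one, every far tuple has $\operatorname{dist}(f_0,W)^2>\epsilon_0n$.

If the tuple is not far, then after relabeling each $u_i$ is within $\delta$ of $\pm\nu_i$. None is a padding vector, so $s'=s$.

Suppose $h=b\cdot\bar x+\sum_ic_i\sigma(u_i\cdot\bar x)$ takes only the values $0$ and $1$ at the inputs. With probability tending to one, each $B_i^\pm$ contains $2d+1$ inputs, and any $d+1$ inputs are affinely independent. On $B_i^\pm$ the function $h$ is affine and takes one value at $d+1$ inputs, so that affine piece is constant. The pieces on $B_i^+$ and $B_i^-$ differ by $\pm c_i\,u_i\cdot\bar x$, which forces $c_i=0$. Thus $h$ is affine, and hence constant. ∎

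### A.6 Overfitting

*Proof of Theorem 3.* We may assume $A\ge2$. Put $\eta=1/(12A)$ and $k=\lceil\eta n/12\rceil$. Given the hidden weights, $f$ is a centered Gaussian vector under the prior, with covariance
$$
K=\kappa^2\sum_j\sigma(Xu_j)\sigma(Xu_j)^\top .
$$
Call a covariance *rich* if it has at least $k$ eigenvalues that are at least one.

*One block of neurons.* Consider $n$ neurons, with pattern rank $\rho'$ and covariance $K'$. Reveal them one at a time. While the rank is below $\eta n$, the next neuron raises it with probability at least $1-p-\omega\eta n\ge1/12$. Since $\eta\le1/24$, a Chernoff bound gives $\Pi(\rho'<\eta n)\le e^{-n/96}$.

Apply Lemma 1 to this block with $\psi=1$ and $v=0$, and integrate out the output weights. Since $\kappa\ge n^C$,
$$
\mathbb E_\Pi\big[\mathbf 1\{\rho'\ge\eta n\}\det(I+K'/4)^{-1/2}\big]\le\sum_{r\ge\eta n}\kappa^{-r/4}\le2\kappa^{-\eta n/4}.
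$$
Except with probability $e^{-n}$, we have $\operatorname{tr}K'\le2n\kappa^2\sum_j\|u_j\|^2\le\kappa^3$, where the sum is over the block. If this holds and $K'$ is not rich, then
$$
\det(I+K'/4)\le2^n\kappa^{3(k-1)}\le2^n\kappa^{\eta n/4}.
$$
By Markov's inequality, this bound and $\rho'\ge\eta n$ hold together with probability at most $2^{1+n/2}\kappa^{-\eta n/8}\le e^{-n}$. For large $n$, therefore, $K'$ fails to be rich with probability at most $e^{-n/100}$.

*All neurons.* The network contains $\lfloor N/n\rfloor$ independent blocks, and $K$ is rich if any of their covariances is. Also $\Pi(S<N/12)\le e^{-N/48}$, since $p\le5/6$. Let $B$ be the event that $K$ is not rich or $S<N/12$. Then $\Pi(B)\le2e^{-N/200}$.

The likelihood $e^{-\|y-f\|^2/2}$ is at most one. Its prior mean is
$$
\mathbb E_\Pi\Big[\det(I+K)^{-1/2}e^{-y^\top(I+K)^{-1}y/2}\Big]\ge e^{-\|y\|^2/2}\,(1+2\kappa^2N)^{-n/2}.
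$$
Here we used $\det(I+K)\le(1+\operatorname{tr}K/n)^n$, Jensen's inequality, and $\mathbb E\operatorname{tr}K\le2n\kappa^2N$. Consequently, for $N\ge Cn\log\kappa$,
$$
\Pi_y(B)\le2\exp\Big(-\frac N{200}+\frac n2\log\kappa+\frac n2\log(1+2\kappa^2N)\Big)\le e^{-n}.
$$

*Posterior spread.* Given the hidden weights, the posterior of $f$ is Gaussian with covariance $K(I+K)^{-1}$. Outside $B$, this matrix has $k$ eigenvalues that are at least $1/2$. By Anderson's inequality, the Gaussian measure of a ball is largest when the ball is centered at the mean. Hence, with $G\sim\mathcal N(0,I_k)$, the conditional probability that $\|f-f_0\|^2\le k/4$ is at most
$$
\Pr(\|G\|^2\le k/2)\le e^{-k/16}.
$$
Since $k\ge\eta n/12$, the theorem follows. ∎
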